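# A Short Proof That Link Prediction with a Prescribed Degree Distribution Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee et al. (2015) modeled link prediction as a maximum-weight $b$-matching problem in which the degree bounds may be permuted among the nodes. They proved the decision version NP-complete by a reduction from satisfiability. We prove the same theorem by showing that the clique problem is a special case. The reduction keeps the input graph, gives every link the score 1, and is verified by a single identity. A separate short argument shows that the problem stays NP-complete when the graph is complete, every score is 1 or 2, and every degree bound is positive.

*Keywords*: analysis of algorithms; link prediction; $b$-matching; NP-completeness

## 1. Introduction

The link prediction problem asks which pairs of nodes in a network will be connected in the future. It arises, for example, in the study of co-authorship, email, and friendship networks. A common approach gives each pair a score and predicts the pairs that score highest (Liben-Nowell and Kleinberg 2007).

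Lee et al. (2015) added the requirement that the prediction respect an estimated node degree distribution. Their model receives a list of degree bounds, assigns the bounds to the nodes, and selects links of maximum total score within the assigned bounds. For a fixed assignment, this is a $b$-matching problem and can be solved in polynomial time (Anstee 1987). Theorem 1 of Lee et al. states that the decision problem is NP-complete when the assignment must also be chosen.

In this note, we give a short proof of that theorem in its original generality. The only external fact used is the NP-completeness of the clique problem.

We review earlier work in §2 and explain the idea in §3. The problem is defined and the proofs are given in §4, and §5 compares the argument with the earlier ones.

## 2. Background

*Reduction from Satisfiability*: The proof of Lee et al. (2015) appears in Appendix A of their online supplement, and it is the only published proof of the theorem that we know. It obtains hardness from the satisfiability problem (SAT) and membership in NP from Anstee's algorithm. Only the opening of that appendix was available to us, so we compare with it on these two features alone.

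*Degree Sequence Problems*: The closest argument to ours that we know is due to Golovach and Mertzios (2017, Theorem 1 of the arXiv version), who proved that editing a graph to a given degree sequence is NP-complete. For edge deletions, they start from the clique problem on $d$-regular graphs. They ask that $k$ of the degrees fall to $d-k+1$ while the others stay at $d$, which forces the deleted links to form a clique. Their theorem concerns a different problem, but the idea of encoding a clique by an unlabeled degree list with two values is already present there.

*Clique*: Given a simple graph with $N$ nodes and $m$ links and a positive integer $k$, the problem CLIQUE asks whether some $k$ nodes are pairwise adjacent. Karp (1972) proved that it is NP-complete. We may assume that

$$
2\le k\le N \quad\text{and}\quad \binom{k}{2}\le m. \tag{1}
$$

Indeed, an instance violating (1) has the answer yes exactly when $k=1\le N$. It can therefore be replaced by a path with three links, taking $k=2$ for yes and $k=3$ for no.

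It is standard to view CLIQUE as asking for $k$ nodes that span $\binom{k}{2}$ links, which is a case of the densest $k$-subgraph problem (see, e.g., Asahiro et al. 2002). Proving hardness by exhibiting a hard special case is the method of *restriction* described by Garey and Johnson (1979).

## 3. A Node Selection Approach

A permutation of the degree bounds can be used to select nodes. Suppose that $k$ of the bounds equal $k-1$ and all the others equal 0. A node that receives 0 is removed from the network. A node that receives $k-1$ is unconstrained, because only $k-1$ other nodes remain. The matching problem thus becomes trivial, and the only decision left is which $k$ nodes to keep.

## 4. Proof Methodology

Let $G(V,E)$ be an undirected graph with $V=\{1,\dots,N\}$. For $M\subseteq E$, let $d_M(i)$ be the number of links of $M$ incident to node $i$. Given bounds $b\in\mathbb Z_+^{N}$, we call $M$ *feasible for $b$* if $d_M(i)\le b_i$ for all $i\in V$. For scores $s\in\mathbb Z_+^{|E|}$, put

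$$
F(s,b):=\max\Big\{\sum_{e\in M}s_e \;\Big|\; M\subseteq E \text{ is feasible for } b\Big\}.
$$

This is the function $F$ of Lee et al. (2015), with each binary vector $x$ written as the set $M=\{e\mid x_e=1\}$. Let $B$ be the set of vectors obtained by permuting the entries of a given vector $\hat b$. Their model $(\mathrm P_{\mathrm{DD}})$ is the problem of computing $\max_{b\in B}F(s,b)$.

### 4.1. Computational Complexity of $(\mathrm P_{\mathrm{DD}})$

**Problem 1** (Maximum-Weight $b$-Matching Over Permutation Group).

*Instance*: An undirected graph $G(V,E)$, a vector $\hat b$ of $N$ nonnegative integer bounds, nonnegative integer scores $(s_e)_{e\in E}$, and an integer $L$ with $1\le L\le\sum_{e\in E}s_e$.

*Question*: Is $F(s,b)\ge L$ for some $b\in B$?

**Theorem 1** (Lee et al. 2015). *Problem 1 is NP-complete.*

**Proof.** The problem is in NP. Given $b$ and $M$, we check in polynomial time that $b$ is a rearrangement of $\hat b$, that $M$ is feasible for $b$, and that its total score is at least $L$.

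For hardness, let $(G,k)$ be an instance of CLIQUE satisfying (1). Keep the graph $G$ and set

$$
s_e:=1\ \ (e\in E),\qquad
\hat b:=(\underbrace{k-1,\dots,k-1}_{k},\underbrace{0,\dots,0}_{N-k}),\qquad
L:=\binom k2 .
$$

This takes polynomial time, and by (1) it gives an instance of Problem 1.

Choosing $b\in B$ amounts to choosing the set $U$ of $k$ nodes that receive the bound $k-1$. Let $E(U)$ be the set of links with both ends in $U$. Every feasible set is contained in $E(U)$, because the nodes outside $U$ have bound 0. The set $E(U)$ is itself feasible, because a node of $U$ has at most $k-1$ neighbors in $U$. Hence

$$
F(s,b)=|E(U)|. \tag{2}
$$

Thus $F(s,b)\ge\binom k2$ if and only if $U$ is a clique, and the two instances have the same answer. □

All numbers in the reduction are at most $N^2$, so Problem 1 is NP-complete in the strong sense.

### 4.2. Positive Scores and Positive Degree Bounds

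Problem 1 allows any graph and allows bounds equal to 0, so Theorem 1 needs nothing further. In applications, however, every pair of nodes is usually a candidate link, and the scores and bounds may all be positive. One additional node handles this setting.

**Proposition 1.** *Problem 1 remains NP-complete when $G$ is complete, every score is 1 or 2, and every entry of $\hat b$ is positive.*

**Proof.** Membership in NP was shown above. Let $(H,k)$ be an instance of CLIQUE with $n$ nodes and $m$ links. As in (1), assume that $2\le k\le n$ and $\binom k2\le m$. Form $H^+$ by adding a node $z$ adjacent to every node of $H$. Let $G$ be the complete graph on these $n+1$ nodes, with score 2 on the links of $H^+$ and score 1 on all other links. Set

$$
\hat b:=(n,\underbrace{k,\dots,k}_{k},\underbrace{1,\dots,1}_{n-k}),\qquad
L:=\sum_i\hat b_i=2n+2\binom k2 .
$$

The instance is valid, since $1\le L\le 2(n+m)\le\sum_e s_e$.

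Suppose that $H$ has a clique $U$ of size $k$. Give the bound $n$ to $z$, the bound $k$ to the nodes of $U$, and the bound 1 to the other nodes. The links at $z$ together with the links inside $U$ form a feasible set of score $L$.

Conversely, suppose that $M$ is feasible for some $b\in B$ and has score at least $L$. Then

$$
L\le\sum_{e\in M}s_e\le 2|M|=\sum_i d_M(i)\le\sum_i b_i=L .
$$

Equality holds throughout, so every link of $M$ belongs to $H^+$, and $d_M(i)=b_i$ for all $i$. Let $w$ be the node that receives the first entry of $\hat b$, and let $U$ be the set of nodes that receive the next $k$ entries. In $M$, the node $w$ is joined to all $n$ other nodes. The nodes outside $U\cup\{w\}$ have bound 1, so they are joined only to $w$. Each node of $U$ therefore has all $k$ of its $M$-neighbors in $U\cup\{w\}$. It follows that $U\cup\{w\}$ is a clique of size $k+1$ in $H^+$, and at least $k$ of its nodes lie in $H$. □

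## 5. Conclusion and Discussion

We have proved the theorem of Lee et al. (2015) from the identity (2). In contrast with the original proof, there is no Boolean formula to encode and no matching algorithm is invoked. The reduction adds no nodes or links and has no weights to choose.

Starting from CLIQUE instead of SAT does not move the work into a difficult citation. Karp's reduction takes one node for each occurrence of a literal, and it joins two nodes when they lie in different clauses and are not complementary. If there are $k$ clauses, a clique of size $k$ is a consistent choice of one literal from each clause. Such a choice exists exactly when the formula is satisfiable.

Theorem 1 could also be derived from the instances of Golovach and Mertzios (2017), by taking unit scores, their degree list as $\hat b$, and half its sum as $L$. That route has three steps: the hardness of CLIQUE on regular graphs, a degree count that turns upper bounds into exact degrees, and the analysis of the deleted links. Our proof of Theorem 1 keeps the links of the clique instead of deleting them, and this makes the first two steps unnecessary.

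The identity (2) also locates the difficulty of $(\mathrm P_{\mathrm{DD}})$: assigning the bounds contains the densest $k$-subgraph problem even when the inner matching problem is trivial. Like the original theorem, our results treat $\hat b$ as part of the input. They make no claim about instances in which $\hat b$ must follow a power law.

## References

Anstee RP (1987) A polynomial algorithm for $b$-matchings: An alternative approach. *Inform. Processing Lett.* 24(3):153–157.

Asahiro Y, Hassin R, Iwama K (2002) Complexity of finding dense subgraphs. *Discrete Appl. Math.* 121:15–26.

Garey MR, Johnson DS (1979) *Computers and Intractability: A Guide to the Theory of NP-Completeness* (W. H. Freeman, San Francisco).

Golovach PA, Mertzios GB (2017) Graph editing to a given degree sequence. *Theoret. Comput. Sci.* 665:1–12. Preprint, arXiv:1601.03174.

Karp RM (1972) Reducibility among combinatorial problems. Miller RE, Thatcher JW, eds. *Complexity of Computer Computations* (Plenum Press, New York), 85–103.

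Lee C, Pham M, Jeong MK, Kim D, Lin DKJ, Chavalitwongse WA (2015) A network structural approach to the link prediction problem. *INFORMS J. Comput.* 27(2):249–267. Online supplement at http://dx.doi.org/10.1287/ijoc.2014.0624.

Liben-Nowell D, Kleinberg J (2007) The link-prediction problem for social networks. *J. Amer. Soc. Inform. Sci. Tech.* 58(7):1019–1031.
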